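# Exact convergence rates for the stochastic differential equation associated to the Nesterov scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article deals with the SDE that models the Nesterov scheme, with friction $\alpha/t$ and step size $h$, when the gradient of a convex function $F$ is evaluated with a noise of level $\sigma(t)$. For $\alpha\geqslant3$, Dambrine, Dossal, Puig and Rondepierre bounded $F(X_t)-F^*$ in expectation, and in probability with a polynomial tail.

We first obtain exponential tails in an optimal range of $\alpha$. We then determine the exact almost sure rate when the noise dominates: it is $ht\sigma^2(t)\log\log t$ for every $\mathcal C^2$ convex function with a nonempty bounded set of minimizers. The upper and lower constants are optimal and do not depend on the dimension. When $F$ has a flatness exponent, we also compute the limit law of $F(X_t)-F^*$ and an equivalent of its expectation.

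**Keywords:** Lyapunov functions, Nesterov acceleration, SDEs, law of the iterated logarithm, optimal transport.

## 1 Introduction

Since the work of Su, Boyd and Candès [16], the Nesterov scheme for minimizing a convex function $F:\mathbb R^d\to\mathbb R$ has commonly been studied through the ODE $\ddot x+\frac\alpha t\dot x+\nabla F(x)=0$. When the gradient is estimated from samples, Dambrine, Dossal, Puig and Rondepierre [7] replace this ODE by

$$dX_t=V_t\,dt,\qquad dV_t=-\Big(\frac\alpha tV_t+\nabla F(X_t)\Big)dt+\sqrt h\,\sigma(t)\,dB_t,\qquad t\geqslant t_0>0.\tag{1}$$

Their main result [7, Theorem 3] concerns $\mathcal C^2$ convex functions and $\alpha\geqslant3$. It assumes that, for some $\varsigma\in[0,2)$,

$$(D_{2,\varsigma})\qquad\forall t\geqslant t_0,\quad\int_{t_0}^ts^2\sigma^2(s)\,ds\leqslant Ct^\varsigma,$$

and states, with $F^*=\min F$, that

$$\mathbb E[F(X_t)-F^*]\leqslant Ct^{\varsigma-2},\qquad\mathbb P\big(F(X_t)-F^*\geqslant t^{\varsigma-2+\epsilon}\big)\leqslant Ct^{-2\epsilon}.\tag{2}$$

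Later progress has mostly concerned the case $\varsigma=0$. Almost sure rates and convergence of the trajectory were obtained in that case by Maulen-Soto, Fadili, Attouch and Ochs [13] for $\alpha>3$, and by Boţ and Schindler [4] for $\alpha\geqslant3$. For stronger noises, Krichene and Bartlett [10] give almost sure upper bounds for accelerated mirror dynamics on a compact set. Feng, Jiang, Wang and Ying [8] give time-uniform upper bounds for a momentum method. Cavallazzi and Luirard [6] obtain scaling limits for a quadratic potential in dimension one. To our knowledge, neither a lower bound valid for each convex function nor a sharp constant on this class was available.

Our contribution has three parts. First, we replace $t^{-2\epsilon}$ in (2) by $\exp(-t^\epsilon/C)$, and we allow every $\alpha>\frac32(2-\varsigma)$. This range is optimal when $\varsigma>0$ (Theorems 1 and 4).

The second part is our main result, Theorem 2. For $\sigma(t)=t^{-p}$, $\kappa=2p-1\in[0,2)$ and $\alpha>\frac32\kappa$, it shows that **every** $\mathcal C^2$ convex function with a nonempty bounded set of minimizers satisfies

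$$\frac1{2\alpha-\kappa}\ \leqslant\ \limsup_{t\to\infty}\frac{F(X_t)-F^*}{h\,t^{-\kappa}\log\log t}\ \leqslant\ \frac1{2\alpha-3\kappa}\qquad\text{almost surely.}\tag{3}$$

Both constants are attained by smooth functions in every dimension (Theorem 4). Third, under a flatness assumption, the bound in expectation becomes an explicit equivalent (Theorem 3).

The lower bound in (3) is the delicate point. In dimension $d\geqslant2$ a trajectory with a large energy may glide along a level set of $F$, so a large energy does not force a large value of $F$. We therefore prove a lower bound on the transition probabilities of (1) that does not depend on the shape of $F$. Its proof borrows two ideas. Testing a kinetic equation against a space-time Brenier map is due to Serre [15]. Combining Brenier maps with the convexity of the potential to get entropy decay is due to Lu [12]; see also the space-time logarithmic Sobolev inequality of Li and Lu [11]. The results of [11, 12] assume a logarithmic Sobolev inequality for the Gibbs measure and a finite initial entropy. Neither is available here, so we prove the estimate that we need.

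Section 2 contains the non-asymptotic bounds, and Section 3 the exact rates and their optimality. The bound on the transition probabilities is proved in Appendix A.

## 2 Exponential bounds for the class of convex functions

In the whole paper $F$ is a $\mathcal C^2$ convex function with a minimizer $x^*$, $\alpha>0$, $\sigma$ is locally square integrable, and the initial condition of (1) is deterministic. The process $B$ is a standard Brownian motion in $\mathbb R^d$ with filtration $(\mathcal F_t)$. Outside the statements of the theorems and definitions, we take $x^*=0$ and $F^*=0$. The letter $C$ denotes constants that may change from line to line.

We write $z=(x,v)$, $Z_t=(X_t,V_t)$ and $W(z)=F(x)+\frac12\|v\|^2$. For an integer $k\geqslant1$, the drift of $W(Z_t)^k$ is at most $k(\frac d2+k-1)h\sigma^2W^{k-1}$. The solution is therefore global, and induction on $k$ gives

$$\mathbb E\big[W(Z_s)^k\mid\mathcal F_t\big]\leqslant C_k\Big(W(Z_t)+h\int_t^s\sigma^2\Big)^k,\qquad s\geqslant t.\tag{4}$$

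**Theorem 1.** *Let $q=\min(2,\frac{2\alpha}3)$ and $A(t)=h\int_{t_0}^ts^q\sigma^2(s)ds$. There is a constant $\mathcal H_0$, independent of $h$ and $\sigma$, such that for all $t\geqslant t_0$ and $u\geqslant0$,*

$$\mathbb E[F(X_t)-F^*]\leqslant\frac{\mathcal H_0+\frac d2A(t)}{t^q},\qquad\mathbb P\Big(\sup_{t_0\leqslant s\leqslant t}s^q(F(X_s)-F^*)>2\mathcal H_0+(d+2u)A(t)\Big)\leqslant e^{-u}.\tag{5}$$

*Assume moreover that $(D_{2,\varsigma})$ holds, and that $\alpha\geqslant3$ or $\alpha>\frac32(2-\varsigma)$. Then $\mathbb E[F(X_t)-F^*]\leqslant Ct^{\varsigma-2}$ and*

$$\mathbb P\Big(\sup_{t\leqslant s\leqslant2t}(F(X_s)-F^*)\geqslant C(1+u)\,t^{\varsigma-2}\Big)\leqslant e^{-u}.\tag{6}$$

By (6), the probability in (2) is at most $\exp(1-t^\epsilon/C)$. The Borel–Cantelli lemma also gives $F(X_t)-F^*=\mathcal O(t^{\varsigma-2}\log\log t)$ almost surely. This theorem is the elementary part of the paper: it applies a standard exponential supermartingale argument to the deterministic energy of [1, 2, 16].

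*Proof of Theorem 1.* Set $\lambda_0=\alpha-\frac q2\geqslant q$, $\xi=\lambda_0(1-\frac q2)\geqslant0$ and $\xi'=(1-\frac q2)(\lambda_0^2+\xi)\geqslant0$. Consider

$$\mathcal H(t)=t^q\Big(F(X_t)+\frac12\Big\|V_t+\frac{\lambda_0}tX_t\Big\|^2+\frac\xi{2t^2}\|X_t\|^2\Big),\qquad\mathcal H_0=\mathcal H(t_0).$$

In Itô's formula the terms in $\|V_t\|^2$ and $\langle X_t,V_t\rangle$ cancel, and we get

$$d\mathcal H=t^{q-1}\Big(qF(X_t)-\lambda_0\langle\nabla F(X_t),X_t\rangle-\xi'\frac{\|X_t\|^2}{t^2}\Big)dt+\frac d2A'dt+\sqrt h\,\sigma t^q\Big\langle V_t+\frac{\lambda_0}tX_t,dB_t\Big\rangle.\tag{7}$$

The first term is nonpositive by convexity, which gives the bound in expectation. The quadratic variation of the last term grows at rate at most $2\mathcal HA'$. Hence, for $a>0$,

$$\Big(1+\frac{A(s)}a\Big)^{-d/2}\exp\Big(\frac{\mathcal H(s)}{a+A(s)}\Big)$$

is a nonnegative supermartingale. With probability at least $1-e^{-u}$ it stays below $\exp(u+\mathcal H_0/a)$. Letting $a$ decrease to $A(t)$, we obtain the second bound of (5), even with $\mathcal H(s)$ in place of $s^qF(X_s)$.

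Under the additional assumptions, either $q=2$ or $q-2+\varsigma>0$. In both cases $A(t)\leqslant Ct^{q-2+\varsigma}$: this is $(D_{2,\varsigma})$ in the first case, and it follows by summing over dyadic intervals in the second. The last two claims then follow from (5). □

## 3 Exact convergence rates when the noise dominates

The scale of the fluctuations is given by the function

$$T(t)=h\,t\,\sigma^2(t).$$

**Definition 1** (Noise condition $\mathcal N_\kappa$). *Let $\kappa\geqslant0$. The noise satisfies $\mathcal N_\kappa$ if $T$ is positive, of class $\mathcal C^1$, and $tT'(t)/T(t)\to-\kappa$ as $t\to\infty$.*

**Definition 2** (Growth condition $\mathcal S_\kappa$). *The function $F$ satisfies $\mathcal S_\kappa$ if one of the following holds:*

- *$\kappa<2$ and $\operatorname{argmin}F$ is bounded;*
- *$F(x)-F^*\geqslant C^{-1}\|x-x^*\|^r$ near $x^*$, for some $r\geqslant2$ with $\kappa(r-2)<2r$.*

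Both conditions are assumed in this section. They imply $\|x\|\leqslant C(1+F(x))$ and $T(t)=t^{-\kappa+o(1)}$. Let $\mathcal V(t)=T(t)^{d/2}\,|\{F\leqslant T(t)\}|$, where $|\cdot|$ is the Lebesgue measure. By convexity, $\{F\leqslant u\theta\}\subset u\{F\leqslant\theta\}$ for $u\geqslant1$ and $\theta>0$. Thus, for $t$ large and $s\geqslant t$,

$$(t/s)^{\kappa+1}\leqslant T(s)/T(t)\leqslant(s/t)^{\kappa+1},\qquad\mathcal V(t)\leqslant(s/t)^C\,\mathcal V(s).\tag{8}$$

Convexity and an integration by parts along rays also give

$$\int Fe^{-F/\theta}dx\leqslant\int\langle\nabla F,x\rangle e^{-F/\theta}dx=\theta d\int e^{-F/\theta}dx.\tag{9}$$

Our computations take place in the region $\mathcal R=\{(t,z):W(z)\leqslant w(t)\}$, where $w(t)=t^{-\min(q,\kappa)/2}$ if $\kappa>0$, and $w(t)=\sqrt t$ if $\kappa=0$.

**Lemma 1.** *There is $\eta>0$ such that, for $t$ large:*

*(a) $w(t)\geqslant t^\eta T(t)$ and $\mathbb P(\exists s\geqslant t:\ W(Z_s)\geqslant w(s))\leqslant\exp(-t^\eta)$;*

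*(b) $\|x\|^2\leqslant t^{2-\eta}(W(z)+T(t))$ whenever $(t,z)\in\mathcal R$;*

*(c) $\|x\|\leqslant2t^{1-\eta/2}\sqrt{T(t)}\,(1+F(x)/T(t))$ for every $x\in\mathbb R^d$.*

*Proof.* (a) The first claim follows from $T(t)=t^{-\kappa+o(1)}$. Let $m=\min(q,\kappa)$, so that $A(2t)\leqslant t^{q-m+o(1)}$, and let $\epsilon>0$ be small. By the proof of Theorem 1, $s^{-q}\mathcal H(s)\leqslant s^{-m+2\epsilon}$ on $[t,2t]$, outside an event of probability at most $\exp(-t^\epsilon)$. In that case $\|X_s\|\leqslant Cs^{2\epsilon}$, and

$$W(Z_s)\leqslant2s^{-q}\mathcal H(s)+\lambda_0^2s^{-2}\|X_s\|^2\leqslant Cs^{-m+4\epsilon}<w(s).$$

It remains to sum over dyadic intervals.

(b) Take $b=0$ in the first case of Definition 2 and $b=1/r$ in the second. If $F(x)\leqslant1$, then $\|x\|^2\leqslant C(W+T)^{2b}\leqslant CT^{2b-1}(W+T)$, and $\kappa(1-2b)<2$. The case $F(x)>1$ only occurs for $\kappa=0$, and then $\|x\|^2\leqslant CW^2\leqslant C\sqrt t\,W$.

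(c) Apply (b) with $v=0$ on $\{F\leqslant T(t)\}$, and use convexity outside this set. □

We shall also run the dynamic backward. The noise being additive, (1) can be solved path by path. For $s<t$, let $\Theta_{s,t}$ be its flow. The *backward process* $\check Z_s=\Theta_{s,t}^{-1}(z)$, where $s$ decreases from $t$, is a diffusion driven by the reversed Brownian motion. It does not explode, by Itô's formula for $W$ and Grönwall's lemma. By Fubini's theorem, $\Theta_{s,t}$ is thus almost surely a $\mathcal C^1$ diffeomorphism between open sets of full measure. Its Jacobian is $(s/t)^{\alpha d}$ by Liouville's formula. For any initial law and any $\phi\geqslant0$, a change of variables gives

$$\operatorname{Law}(Z_s)\geqslant\phi(z)\,dz\quad\Longrightarrow\quad\operatorname{Law}(Z_t)\geqslant(t/s)^{\alpha d}\,\mathbb E\big[\phi(\Theta_{s,t}^{-1}(z))\big]\,dz.\tag{10}$$

In logarithmic time, the space-time generators of the forward and backward processes are respectively $\mathcal A^+$ and $\mathcal A^-$, where

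$$\mathcal A^\pm=\pm\mathcal D+\tfrac T2\Delta_v,\qquad\mathcal D=t\partial_t+t\,v\cdot\nabla_x-(t\nabla F+\alpha v)\cdot\nabla_v.$$

Given $\lambda\in\mathbb R$ and $c>0$, we introduce the following functions of $(t,z)$:

$$y=\frac WT,\qquad G=y+\frac{\lambda\langle x,v\rangle}{tT},\qquad Q=\frac1T\Big(\kappa F-\lambda\langle\nabla F,x\rangle+(c+\kappa+2\lambda-2\alpha)\frac{\|v\|^2}2\Big).$$

One has $\mathcal DW=-\alpha\|v\|^2$, $\mathcal D(1/T)=(\kappa+o(1))/T$ and

$$\mathcal D\frac{\langle x,v\rangle}t=\|v\|^2-\langle\nabla F,x\rangle-(\alpha+1)\frac{\langle x,v\rangle}t.$$

By Lemma 1(b), uniformly on $\mathcal R$ as $t\to\infty$,

$$G=y+\mathcal O\big(t^{-\eta/2}(1+y)\big),\qquad T\|\nabla_vG\|^2=\frac{\|v\|^2}T+o(1+y),\qquad\mathcal DG=Q-\frac{c\|v\|^2}{2T}+o(1+y).\tag{11}$$

Since $T\Delta_vG=d$, we obtain the identity on which both the upper and the lower bounds rest:

$$\mathcal A^\pm e^{\pm cG}=c\,e^{\pm cG}\Big(Q\pm\frac d2+o(1+y)\Big)\qquad\text{on }\mathcal R.\tag{12}$$

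Our last tool, proved in Appendix A, says that the process spreads over the whole low energy region between $t$ and $3t$. We write $\mathbb P_{t,z}$ for the law of the solution with $Z_t=z$.

**Proposition 1.** *For every $Y\geqslant1$ there is $\beta>0$ such that, for $t$ large and all $z$ with $y(t,z)\leqslant Y$,*

$$\mathbb P_{t,z}(Z_{3t}\in dz')\geqslant\frac\beta{\mathcal V(3t)}\,\mathbf 1_{\{y(3t,z')\leqslant Y\}}\,dz'.$$

### 3.1 Almost sure convergence rate

**Definition 3** (Flatness exponents). *We denote by $\gamma_-$ and $\gamma_+$ the lower and upper limits of*

$$\frac{\langle\nabla F(x),x-x^*\rangle}{F(x)-F^*}$$

*as $F(x)\to F^*$ with $F(x)>F^*$. We set $c_\pm=2\alpha-\big(1+\frac2{\gamma_\pm}\big)\kappa$.*

These exponents localize the flatness condition of [3, 7], and they are defined without any further assumption. By convexity $1\leqslant\gamma_-\leqslant\gamma_+\leqslant\infty$, so that

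$$2\alpha-3\kappa\leqslant c_-\leqslant c_+\leqslant2\alpha-\kappa.$$

**Theorem 2.** *Let $F$ be a $\mathcal C^2$ convex function with a minimizer. Assume $\mathcal N_\kappa$, $\mathcal S_\kappa$ and $c_->0$; the last condition holds as soon as $\alpha>\frac32\kappa$. Then, almost surely,*

$$\frac1{c_+}\leqslant\limsup_{t\to\infty}\frac{F(X_t)-F^*}{T(t)\log\log t}\leqslant\frac1{c_-}.\tag{13}$$

*Moreover, if $0<c_1<c_-$ and $c_2>c_+$, then for each sufficiently large $u$ and all $t\geqslant t(u)$,*

$$e^{-c_2u}\leqslant\mathbb P\Big(\sup_{t\leqslant s\leqslant2t}\frac{F(X_s)-F^*}{T(s)}\geqslant u\Big)\leqslant e^{-c_1u}.\tag{14}$$

Some comments come before the proof. For $\sigma(t)=t^{-p}$ with $\frac12<p<\frac32$, we have $\kappa=2p-1=2-\varsigma$, and (13) contains (3). The rate $t^{\varsigma-2}$ of (2) therefore holds almost surely for no function of this class, however favorable its geometry. Exactly one factor $\log\log t$ is lost. By (14), the exponential form of the tail in (6) cannot be improved for any of these functions either.

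The upper limit is known exactly whenever $c_-=c_+$. For instance, the quadratic growth and the uniqueness of the minimizer assumed in [7, Theorem 4] force $D^2F(x^*)$ to be positive definite. Then $\gamma_\pm=2$, and the upper limit equals $\frac1{2(\alpha-\kappa)}$ for all $\kappa\geqslant0$ and $\alpha>\kappa$.

When $\kappa=0$, the upper limit equals $\frac1{2\alpha}$ for every $\alpha>0$ and every $F$ with a bounded set of minimizers. Under $\mathcal N_0$ the values thus converge almost surely if $T(t)\log\log t\to0$. In contrast, $T(t)=1/\log\log t$ gives $\limsup F(X_t)=F^*+\frac1{2\alpha}$.

We now choose the parameter $\lambda$. If $0<c<c_-$, take $\lambda>\kappa/\gamma_-$ with $c+\kappa+2\lambda<2\alpha$. If $c>c_+$, take a nonzero $\lambda<\kappa/\gamma_+$ with $c+\kappa+2\lambda>2\alpha$. Then there is $\delta\in(0,1]$ such that, on $\mathcal R$ and for $t$ large,

$$Q\leqslant-2\delta y\quad\text{if }c<c_-,\qquad\qquad Q\geqslant2\delta y\quad\text{if }c>c_+.\tag{15}$$

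When $\kappa=0$ or $\lambda<0$, this only uses $\langle\nabla F,x\rangle\geqslant F$. Otherwise it follows from Definition 3, because $w(t)\to0$.

**Proposition 2.** *Assume $c_->0$ and write $y_t=y(t,Z_t)$. Then $\sup_t\mathbb E[y_t^2]<\infty$. Moreover, for $0<c_1<c_-$, $u\geqslant0$ and $t$ large,*

$$\mathbb P\Big(\sup_{t\leqslant s\leqslant2t}y_s\geqslant u\Big)\leqslant Ce^{-c_1u}+C(\log t)^{-2}.$$

*Proof.* Fix $c\in(c_1,c_-)$. On $\mathcal R$ and for $t$ large, (11) gives $\frac12(1+y)\leqslant1+G\leqslant2(1+y)$ and $cG\geqslant c_1y-1$. By (11), (12) and (15),

$$\mathcal A^+G\leqslant-\delta(1+G)+C,\qquad T\|\nabla_vG\|^2\leqslant C(1+G),\qquad\mathcal A^+e^{cG}\leqslant c(d-\delta y)e^{cG}.$$

Hence both $\Phi=(1+G)^2$ and $\Phi=e^{cG}$ satisfy $\mathcal A^+\Phi\leqslant-\delta\Phi+C$ there.

Let $t_1=t^\epsilon$ with $\epsilon>0$ small, and let $\zeta$ be the first time $s\geqslant t_1$ at which $W(Z_s)\geqslant w(s)$. By Lemma 1, $\mathbb P(\zeta<\infty)\leqslant\exp(-t^{\epsilon\eta})$. Itô's formula for $s^\delta\Phi$ yields

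$$\mathbb E\big[\Phi(t,Z_t)\mathbf 1_{\zeta>t}\mid\mathcal F_{t_1}\big]\leqslant t^{-\delta(1-\epsilon)}\Phi(t_1,Z_{t_1})\mathbf 1_{\zeta>t_1}+C.\tag{16}$$

Take first $\Phi=(1+G)^2$. On $\{\zeta>t_1\}$ we have $\Phi(t_1,Z_{t_1})\leqslant t_1^{2\kappa+2}$, so the right-hand side of (16) is bounded if $\epsilon$ is small. By (4), $\mathbb E[y_t^4]\leqslant t^C$, and the Cauchy–Schwarz inequality shows that $\mathbb E[y_t^2\mathbf 1_{\zeta\leqslant t}]\to0$. This proves the first claim.

Take now $\Phi=e^{cG}$. By the first claim, the event $E=\{y_{t_1}\leqslant\epsilon\log t\}$ has probability at least $1-C(\log t)^{-2}$. On $E$ the right-hand side of (16) is bounded if $\epsilon$ is small. On $E\cap\{\zeta>t\}$, the process $\Phi(s,Z_s)+C\log(2t/s)$ stopped at $\zeta$ is a nonnegative supermartingale on $[t,2t]$. The maximal inequality concludes the proof. □

The next statement isolates the only property of $F$ that determines the constant in the lower bound. It will be used again in Section 3.3.

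**Proposition 3.** *Let $c>0$, $\lambda\in\mathbb R$, $\delta\in(0,1]$ and $Y\geqslant1$. There are constants $C$, $L_0$ and $t_*$ with the following property. Let $t\geqslant t_*$, $L_0\leqslant L\leqslant\log t$ and $R=3(2L)^{1/\delta}$, and assume that*

$$Q\geqslant2\delta y-1\quad\text{on}\quad\Omega=\{(s,z):\ 3t\leqslant s\leqslant2Rt,\ y(s,z)\leqslant L^2\}.\tag{17}$$

*Then, for all $z$ with $y(t,z)\leqslant Y$,*

$$\mathbb P_{t,z}\big(\exists s\in[Rt,2Rt]:\ F(X_s)\geqslant L\,T(s)\big)\geqslant L^{-C}e^{-cL}.$$

*Proof. Step 1: a lower bound on the law at high energy.* For $t$ large, $\Omega\subset\mathcal R$ and $|G-y|\leqslant1$ on $\Omega$. Put $D=d+3$ and $k(u)=c(\delta u-D)e^{-cu}$. By (12) and (17), $\mathcal A^-e^{-cG}\geqslant k(G)$ on $\Omega$. We introduce a moving barrier $K$ and a test function $\Psi$:

$$K(s)=D/\delta+(s/3t)^\delta,\qquad\Psi=e^{-cG}-e^{-cK}.$$

One checks that $\mathcal A^-e^{-cK}=k(K)$. For $C_1=1+c(1+D)$, the function $k(u)+C_1e^{-cu}$ is nonincreasing on $[-1,\infty)$. Therefore

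$$\mathcal A^-\Psi\geqslant-C_1\Psi\qquad\text{on }\Omega\cap\{G\leqslant K\}.$$

Let $s\in[Rt,2Rt]$ and $y(s,z')\leqslant L+2$. Since $K(s)\geqslant2L$, we have $\Psi(s,z')\geqslant e^{-cL}/C$ when $L_0$ is large. Run the backward process from $(s,z')$ down to time $3t$, and stop it when $G=K$. It stays in $\Omega$, because $K\leqslant D/\delta+4L\leqslant L^2-2$.

The stopped process $(s/s')^{C_1}\Psi(s',\check Z_{s'})$ is then a bounded submartingale as $s'$ decreases. Its final value is zero if stopping has occurred. Otherwise this value is at most $(2R)^{C_1}e^c$, and $y(3t,\check Z_{3t})\leqslant D/\delta+2$. It follows that

$$\mathbb P\big(y(3t,\check Z_{3t})\leqslant D/\delta+2\big)\geqslant L^{-C}e^{-cL}.$$

We apply Proposition 1 with $\max(Y,D/\delta+2)$, and then (10) and (8). This gives

$$\mathbb P_{t,z}(Z_s\in dz')\geqslant\frac{L^{-C}e^{-cL}}{\mathcal V(s)}\,\mathbf 1_{\{y(s,z')\leqslant L+2\}}\,dz',\qquad s\in[Rt,2Rt].\tag{18}$$

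*Step 2: from the energy to the values.* Consider the set

$$\Sigma_s=\{(x,v):\ LT(s)\leqslant F(x)\leqslant(L+1)T(s),\ \|v\|^2\leqslant2T(s)\},$$

on which $y\leqslant L+2$. Its volume may be negligible compared with $\mathcal V(s)$, so we weight it by $\langle\nabla F,x\rangle$. For $0<a<b$, an integration by parts gives

$$\int_{\{a\leqslant F\leqslant b\}}\langle\nabla F,x\rangle\,dx=d\int\big(b-\max(F,a)\big)_+dx\geqslant(b-a)\,|\{F\leqslant a\}|.$$

The integral of $\langle\nabla F,x\rangle$ over $\Sigma_s$ is thus at least $T(s)\mathcal V(s)/C$. Let $t'=Rt$, and let $\tau$ be the first time $s\geqslant t'$ with $Z_s\in\Sigma_s$. By (18),

$$L^{-C}e^{-cL}\,t'T(t')\leqslant\mathbb E_{t,z}\Big[\mathbf 1_{\tau\leqslant2t'}\int_\tau^{2t'}\langle\nabla F(X_s),X_s\rangle\,ds\Big].\tag{19}$$

To bound the right-hand side, we use the virial identity

$$d\big(s^\alpha\langle X_s,V_s\rangle\big)=s^\alpha\big(\|V_s\|^2-\langle\nabla F(X_s),X_s\rangle\big)ds+\sqrt h\,\sigma s^\alpha\langle X_s,dB_s\rangle.$$

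Condition on $\mathcal F_\tau$, on the event $\{\tau\leqslant2t'\}$. For $s\in[\tau,2t']$, the strong Markov property and (4) give $\mathbb E[W(Z_s)^2]\leqslant CL^2T(t')^2$. Lemma 1(c) then shows that the stochastic integral is a martingale, and that $\mathbb E[\|X_s\|\|V_s\|]\leqslant CL^2t'T(t')$. The conditional expectation of the integral in (19) is therefore at most $CL^2t'T(t')$. Hence $\mathbb P_{t,z}(\tau\leqslant2t')\geqslant L^{-C}e^{-cL}$. □

*Proof of Theorem 2.* Proposition 2, applied with a slightly larger $c_1$, gives the upper bound in (14). With $t=2^n$ and $u=(1+\epsilon)c_1^{-1}\log n$, it also gives the upper bound in (13) by the Borel–Cantelli lemma.

Let now $c>c_+$. By (15), assumption (17) holds for all large $t$. By Proposition 2, $\mathbb P(y_t>Y)\leqslant C_0/Y^2$ for all $t$ and $Y$. Choose $c<c_2$ and $Y^2\geqslant2C_0$, and apply Proposition 3 from the time $t/R$ with $L=u$. This gives the lower bound in (14).

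For the lower bound in (13), fix $\epsilon\in(0,1)$, and set $t_n=n^n$ and $L_n=(1-\epsilon)c^{-1}\log n$. Let $E_n$ be the event of Proposition 3 for $(t_n,L_n)$. For $n$ large, $2R\leqslant n\leqslant t_{n+1}/t_n$, so $E_n\in\mathcal F_{t_{n+1}}$. For each $Y$ and all large $n$,

$$\mathbb P(E_n\mid\mathcal F_{t_n})\geqslant n^{-1+\epsilon/2}\,\mathbf 1_{\{y_{t_n}\leqslant Y\}}.\tag{20}$$

Let $\Gamma_N$ be the event that the sum of the right-hand sides is at most $N$. Taking expectations on $\Gamma_N$ gives

$$N\geqslant\sum_nn^{-1+\epsilon/2}\big(\mathbb P(\Gamma_N)-C_0/Y^2\big).$$

The series $\sum n^{-1+\epsilon/2}$ diverges, so $\mathbb P(\Gamma_N)\leqslant C_0/Y^2$. Letting $N\to\infty$ and then $Y\to\infty$, we find that $\sum_n\mathbb P(E_n\mid\mathcal F_{t_n})=\infty$ almost surely. By Lévy's conditional Borel–Cantelli lemma, infinitely many $E_n$ occur. Since $\log\log s\sim\log n$ on $[t_n,t_{n+1}]$, the upper limit in (13) is at least $(1-\epsilon)/c$. We finally let $\epsilon\to0$ and $c\to c_+$. □

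### 3.2 Limit law under a flatness assumption

When the two flatness exponents agree, the whole distribution of the process can be identified.

**Theorem 3.** *Under the assumptions of Theorem 2, suppose that $\kappa>0$ and $\gamma_-=\gamma_+=\gamma<\infty$. Let $c=c_\pm$, and let $\mu_t$ be the probability measure with density proportional to $\exp\big(-c\,(F(x)+\frac12\|v\|^2)/T(t)\big)$.*

*Then the total variation distance between the law of $(X_t,V_t)$ and $\mu_t$ tends to $0$. The variable $c\,(F(X_t)-F^*)/T(t)$ converges in law to the Gamma distribution of shape $d/\gamma$ and scale $1$, and*

$$\mathbb E[F(X_t)-F^*]\sim\frac{d}{2\alpha\gamma-(\gamma+2)\kappa}\;h\,t\,\sigma^2(t).$$

The temperature $T/c$ is strictly larger than the value $T/(2\alpha)$ obtained by freezing the coefficients of (1), because the process lags behind the decreasing noise. At a nondegenerate minimizer the equivalent is $\frac{d}{4(\alpha-\kappa)}T(t)$. The theorem also applies to $F(x)=\|x\|^\gamma$ with $\gamma>2$, the model case of [7, Theorem 5], for $0<\kappa<\min(\frac{2\gamma}{\gamma-2},\frac{2\alpha\gamma}{\gamma+2})$.

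*Proof of Theorem 3.* Let $J(\theta)=\int e^{-F/\theta}dx$, which is at least $\theta^d/C$ for $\theta\leqslant1$. For fixed $a>0$, the set $\{F\geqslant a\}$ makes an exponentially small contribution to the integrals in (9) as $\theta\to0$. Hence

$$\frac{\theta J'(\theta)}{J(\theta)}=\frac{\int Fe^{-F/\theta}dx}{\theta J(\theta)}\longrightarrow\frac d\gamma,\qquad\text{and so}\qquad\frac{J(u\theta)}{J(\theta)}\longrightarrow u^{d/\gamma}.$$

This has two consequences. The Laplace transform of $cF/T(t)$ under $\mu_t$ tends to $(1+u)^{-d/\gamma}$. The normalizing constants $N_t=\int e^{-cy(t,z)}dz$ satisfy

$$N_{3t}/N_t\to3^{-\kappa d(1/2+1/\gamma)}=3^{-d(\alpha-c/2)}.$$

Choose $\lambda=\kappa/\gamma$. Then $Q=o(1+y)$ on $\mathcal R$, and (12) becomes $\mathcal A^-e^{-cG}=-\frac{cd}2e^{-cG}+o(1)$. We also have $e^{-cG}=e^{-cy}+o(1)$ on $\mathcal R$, and $e^{-cG}=o(1)$ where $W=w$. Run the backward process from $(3t,z')$ and apply Itô's formula to $(3t/s)^{cd/2}e^{-cG}$, stopped when $W=w$. Uniformly for $y(3t,z')\leqslant Y$, we get

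$$3^{cd/2}\,\mathbb E\big[e^{-cy(t,\check Z_t)}\big]\geqslant e^{-cy(3t,z')}-o(1).$$

By (10), the solution started from $\mu_t$ at time $t$ has, at time $3t$, a law bounded below by $(1-o(1))\mu_{3t}$ on $\{y\leqslant Y\}$. By (9), $\mu_t(y>Y)\leqslant C/Y$ for all $t$. As $Y$ is arbitrary, this law is at distance $o(1)$ from $\mu_{3t}$.

We conclude with Doeblin's argument. Let $\Delta(t)$ be the common mass of the positive and negative parts of $\operatorname{Law}(Z_t)-\mu_t$, and let $Y\geqslant2$. Each part gives mass at least $\Delta(t)-C/Y$ to $\{y\leqslant Y\}$. The minorizing measure of Proposition 1 has mass at least some $\beta'\in(0,1)$ independent of $t$. Therefore

$$\Delta(3t)\leqslant\Delta(t)-\beta'\big(\Delta(t)-C/Y\big)+o(1).$$

This gives $\limsup\Delta\leqslant C/Y$ for all $Y$, so $\Delta\to0$. The convergence in law follows. The expectations converge because $y_t$ is bounded in $\mathrm L^2$. □

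### 3.3 Optimality of the constants and of the friction threshold

The value $\frac1{2\alpha-3\kappa}$ corresponds formally to $F(x)=\|x\|$, which is not smooth. It is nevertheless attained by a smooth function that resembles a cone on a sequence of scales.

**Theorem 4.** *In every dimension there are two $\mathcal C^\infty$ convex functions $F_1$ and $F_2$, with Lipschitz gradients and nonempty bounded sets of minimizers, with the following properties. Let $\sigma(t)=t^{-p}$ with $\kappa=2p-1\in(0,2)$.*

*(i) If $\alpha>\frac32\kappa$, the upper limit in (3) is almost surely $\frac1{2\alpha-\kappa}$ for $F_1$ and $\frac1{2\alpha-3\kappa}$ for $F_2$.*

*(ii) If $\alpha\leqslant\frac32\kappa$, then $(D_{2,\varsigma})$ holds with $\varsigma=2-\kappa$, but (6) fails for $F_2$, whatever the constant $C$.*

*Proof of Theorem 4.* Let $\varphi$ be smooth and convex, with $\varphi=0$ on $(-\infty,1]$, $\varphi>0$ on $(1,\infty)$ and $\varphi(u)=u-2$ for $u\geqslant3$. Then $0\leqslant u\varphi'(u)-\varphi(u)\leqslant2$. Since $\varphi(u)\leqslant(u-1)\varphi'(u)$, the function $F_1(x)=\varphi(\|x\|)$ has $\gamma_\pm=\infty$. Theorem 2 gives the claim for $F_1$.

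Set $\ell_j=\exp(-2^j)$ and

$$F(x)=F_2(x)=\sum_{j\geqslant1}\ell_j^{\,j}\,\varphi(\|x\|/\ell_j).$$

The derivatives of order $k\geqslant1$ of the $j$-th term are bounded by $C_k\ell_j^{\,j-k}$. Thus $F$ is smooth and convex with a Lipschitz gradient, and its only minimizer is $0$. Let $j\geqslant2$. If $\|x\|\geqslant\ell_{j-1}=\sqrt{\ell_j}$, the $j$-th term is at least $\frac12\ell_j^{\,j-1/2}$. Otherwise all the terms of index smaller than $j$ vanish. Consequently,

$$\langle\nabla F(x),x\rangle-F(x)\leqslant4\ell_j^{\,j}\qquad\text{whenever }F(x)<\tfrac12\ell_j^{\,j-1/2},\tag{21}$$

and the left-hand side is at most $1$ everywhere. Define $I_j=[a_j,b_j]$ by $T(a_j)=\ell_j^{\,j-3/8}$ and $T(b_j)=\ell_j^{\,j-1/8}$. Then $\log a_j\sim j2^j/\kappa$ and $\log(b_j/a_j)=2^j/(4\kappa)$.

(i) The upper bound is given by Theorem 2. Let $c>2\alpha-3\kappa$, and choose $\lambda\in(0,\kappa)$ with $c+\kappa+2\lambda>2\alpha$. For $t\in I_j$, every power of $\log t$ is $o(\ell_j^{-1/8})$ as $j\to\infty$. On the set $\Omega$ of Proposition 3 we therefore have $F<\frac12\ell_j^{\,j-1/2}$ and $\ell_j^{\,j}=o(T(s))$. By (21), assumption (17) holds with a fixed $\delta$, for $t\in I_j$ and $j$ large.

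Thus (20) holds for the large indices $n$ such that $t_n\in\bigcup_jI_j$. The interval $I_j$ contains at least $2^j/(Cj)$ of the times $t_n$, and their indices are at most $C2^j$. The series $\sum n^{-1+\epsilon/2}$ still diverges along these indices. The end of the proof of Theorem 2 then shows that the upper limit is at least $1/c$.

(ii) Here $\lambda_0=q=\frac{2\alpha}3\leqslant\kappa$. Suppose that (6) holds. Then $\mathbb E[F(X_t)]\leqslant CT(t)$, and $m(t)=\frac12\mathbb E\|X_t\|^2$ is bounded. For $t\in I_j$, (21) and (6) give

$$\mathbb E\big[\langle\nabla F(X_t),X_t\rangle-F(X_t)\big]\leqslant4\ell_j^{\,j}+\exp\big(1-\ell_j^{-1/8}/C\big)=o(T(t)).$$

Since $t^{-2}=o(T(t))$, identity (7) shows that the derivative of $\mathbb E[\mathcal H]$ is at least $\frac14t^{q-1}T(t)$ on $I_j$, for $j$ large. As $t^qT(t)$ is nonincreasing, for $t\in I_j$ we get

$$\tfrac14T(t)\log(t/a_j)\leqslant t^{-q}\,\mathbb E[\mathcal H(t)]\leqslant\mathbb E\|V_t\|^2+CT(t).$$

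For $j$ large, it follows that on $[b_j/2,b_j]$,

$$m''+\frac\alpha tm'=\mathbb E\big[\|V_t\|^2-\langle\nabla F(X_t),X_t\rangle\big]\geqslant T(t).$$

Multiply by $\chi(t/b_j)$, where $\chi\geqslant0$ is a fixed nonzero smooth function with compact support in $(\frac12,1)$, and integrate by parts. Since $m$ is bounded, we obtain $b_jT(b_j)\leqslant C/b_j$. This contradicts $\kappa<2$. □

## 4 Conclusion

When the noise dominates, the almost sure rate of (1) is $ht\sigma^2(t)\log\log t$. The geometry of $F$ only acts on the constant and on the amount of friction that is needed. On the class of convex functions, the threshold for the friction is $\frac32\kappa$ rather than $3$.

The results of Section 3 use that the noise is additive and isotropic and that the set of minimizers is bounded. They do not cover $\kappa\geqslant2$ without a growth condition, where we only have the upper bounds of Theorem 1. We leave open the extension of (3) to state dependent noises and to the discrete scheme.

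## A Proof of Proposition 1

Two classical results are used below.

*Optimal transport* [5, 14]. Let $m$ and $n$ be probability densities on $\mathbb R^k$ with finite second moments, $n$ vanishing outside a compact convex set. There is a convex function $\psi:\mathbb R^k\to\mathbb R$, with subgradients in this set, whose gradient pushes $m$ onto $n$. Moreover $m=n(\nabla\psi)\det D^2\psi$ holds $m$-almost everywhere, where $D^2\psi$ is the Alexandrov Hessian.

*Logarithmic Sobolev inequality* [9]. For a probability density $\rho$ on $\mathbb R^d$ with finite second moment and for $\vartheta>0$, the inequality of Gross for the Gaussian law of variance $\vartheta$ reads

$$\int\rho\log\rho\leqslant\frac\vartheta2\int\frac{\|\nabla\rho\|^2}\rho-d-\frac d2\log(2\pi\vartheta).\tag{22}$$

Proposition 1 follows by scaling from the next lemma, whose constants do not depend on the potential.

**Lemma 2.** *For $\Lambda\geqslant1$ there are an integer $M$ and numbers $\epsilon,\beta_0>0$, depending only on $d$ and $\Lambda$, with the following property.*

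*Let $U\geqslant0$ be a $\mathcal C^2$ convex function with $U(0)=0$ and $\|x\|\leqslant\epsilon(1+U(x))$ for all $x$. Let $\mathcal W(z)=U(x)+\frac12\|v\|^2$, and let $\mu$ be the probability measure proportional to $e^{-\mathcal W}dz$. Let $a$ and $g$ be continuous on $[0,1]$, with $|a|\leqslant\Lambda$ and $M\leqslant g\leqslant\Lambda M$. If $\mathcal W(z_0)\leqslant\Lambda M$, the solution $z_s=(x_s,v_s)$ of*

$$dx_s=v_s\,ds,\qquad dv_s=-\big(\nabla U(x_s)+a(s)v_s\big)ds+\sqrt{2g(s)}\,dB_s\tag{23}$$

*satisfies $\mathbb P(z_1\in E)\geqslant\beta_0$ for every Borel set $E$ with $\mu(E)\geqslant\frac14$.*

*Proof of Lemma 2.* The constants $C_0$ and $C_1$ below depend on $(d,\Lambda)$, and $C_M$ depends on $(d,\Lambda,M)$.

*Step 1: reductions.* Let $\mathbb Q$ be the law of the solution of (23) with $a$ replaced by $g$. This equation leaves $\mu$ invariant. As in (4), $\mathbb E_{\mathbb Q}[\mathcal W(z_s)^2]\leqslant(C_0M)^2$ on $[0,1]$. By Girsanov's theorem, localized on balls, the relative entropy of $\mathbb Q$ with respect to $\mathbb P$ is at most

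$$\mathbb E_{\mathbb Q}\int_0^1\frac{(g-a)^2}{4g}\|v_s\|^2ds\leqslant C_M.$$

Thus $\mathbb Q(z_1\in E)\log\big(1/\mathbb P(z_1\in E)\big)\leqslant C_M+\log2$. It is therefore enough to prove that, under $\mathbb Q$, the law of $z_1$ is within $\frac18$ of $\mu$ in total variation. From now on we work under $\mathbb Q$.

We may regularize the data. Let $U_j$ be the largest $j$-Lipschitz minorant of $U$, convolved with an even mollifier supported in the ball of radius $j^{-2}$. For $j$ large, $U_j$ is smooth, convex and nonnegative, with bounded derivatives of every order $k\geqslant1$. It satisfies $U_j(0)\leqslant1$ and $\|x\|\leqslant\epsilon(1+U_j)$. Since $\nabla U_j\to\nabla U$ locally uniformly, the solutions converge almost surely. The Gibbs measures converge by dominated convergence.

For fixed $j$, approximate the Dirac mass at $z_0$ by laws $f_0\mu$, where $f_0$ is a positive constant plus a nonnegative $\mathcal C_c^\infty$ function. The moment bound persists after enlarging $C_0$. The total variation distance is lower semicontinuous under weak convergence, so it suffices to treat these regularized data.

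The law of $z_s$ is then $f_s\mu$, where

$$\partial_sf+v\cdot\nabla_xf-\nabla U\cdot\nabla_vf=g\,(\Delta_vf-v\cdot\nabla_vf).$$

This is a Kolmogorov equation whose drift has bounded derivatives. Hence $f$ stays between two positive constants and has bounded space derivatives. The entropy $H(s)=\int f_s\log f_s\,d\mu$ is therefore bounded, and

$$H'=-gI,\qquad I(s)=\int\frac{\|\nabla_vf_s\|^2}{f_s}\,d\mu.$$

By Pinsker's inequality, we have to show that $H(1)\leqslant\frac1{32}$.

*Step 2: the velocity controls the position.* Let $\mu_1=J^{-1}e^{-U}dx$ be the first marginal of $\mu$, and let $\rho(s,\cdot)$ be the density of $x_s$. Write $H=H^x+H^v$. Here $H^x$ is the relative entropy of the law of $x_s$ with respect to $\mu_1$. The term $H^v$ is the mean relative entropy of the law of $v_s$ given $x_s$ with respect to the standard Gaussian law.

Denote by a bar the time average over an interval $[s_0,s_0+\tau]\subset[0,1]$. We claim that

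$$\overline{H^x}\leqslant2\,\overline{H^v}+C_M\sqrt\epsilon/\tau.\tag{24}$$

Let $\mathsf B$ be the closed ball of center $0$ and radius $\sqrt\epsilon$. As in (9), $\int U\,d\mu_1\leqslant d+1$. Hence $\mu_1(\mathsf B)\geqslant1-(d+2)\sqrt\epsilon$, which is at least $\frac12$ for $\epsilon$ small.

Let $\psi(s,x)$ be the convex function whose gradient pushes the density $\tau^{-1}\rho$ on $[s_0,s_0+\tau]\times\mathbb R^d$ onto the product of the uniform law on $[0,\tau]$ and $\mu_1(\,\cdot\mid\mathsf B)$. Almost everywhere on this strip,

$$\partial_s\psi\in[0,\tau],\qquad\nabla_x\psi\in\mathsf B,\qquad\det D^2\psi=J\mu_1(\mathsf B)\,\rho\,e^{U(\nabla_x\psi)}.\tag{25}$$

Let $\tilde\psi$ be a mollification of $\psi$. It is convex and satisfies the first two properties in (25). Put $\mathbf v_s=(1,v_s)\in\mathbb R^{1+d}$. The drift of the process $\partial_s\tilde\psi(s,x_s)+\langle v_s,\nabla_x\tilde\psi(s,x_s)-x_s\rangle$ is

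$$\langle D^2\tilde\psi\,\mathbf v_s,\mathbf v_s\rangle-\|v_s\|^2-\langle\nabla U(x_s)+gv_s,\nabla_x\tilde\psi-x_s\rangle.$$

By convexity, $\langle\nabla U(x_s),\nabla_x\tilde\psi-x_s\rangle\leqslant U(\nabla_x\tilde\psi)-U(x_s)$. The moment bound and $\|x\|\leqslant\epsilon(1+U)$ give $\mathbb E[\|v_s\|\,\|\nabla_x\tilde\psi-x_s\|]\leqslant C_M\sqrt\epsilon$. Finally, $\partial_s\tilde\psi$ varies by at most $\tau$. Integrating in time, we obtain

$$\overline{\mathbb E}\,\langle D^2\psi\,\mathbf v_s,\mathbf v_s\rangle\leqslant1+\overline{\mathbb E}\big[\|v_s\|^2+U(\nabla_x\psi)-U(x_s)\big]+C_M\sqrt\epsilon/\tau,\tag{26}$$

first with $\tilde\psi$ in place of $\psi$. The mollified gradients and Hessians converge almost everywhere. So (26) follows by Fatou's lemma on the left and bounded convergence on the right.

Let $S$ be the conditional expectation of $\mathbf v_s\mathbf v_s^\top$ given $x_s$. Then $\det S=\det\Gamma$, where $\Gamma$ is the conditional covariance matrix of $v_s$. Applying $u\geqslant1+\log u$ to the eigenvalues of $S^{1/2}D^2\psi\,S^{1/2}$ gives

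$$\operatorname{Tr}(D^2\psi\,S)\geqslant d+1+\log\det D^2\psi+\log\det\Gamma.$$

We insert this inequality and (25) in (26). The terms $U(\nabla_x\psi)$ cancel. Since $H^x=\mathbb E[\log\rho(s,x_s)+U(x_s)]+\log J$, there remains

$$\overline{H^x}\leqslant\overline{\mathbb E}\big[\|v_s\|^2-d-\log\det\Gamma\big]+C_M\sqrt\epsilon/\tau.$$

Gaussian laws maximize the differential entropy for a given covariance, so the first term on the right is at most $2\overline{H^v}$. This proves (24).

*Step 3: decay of the entropy.* Apply (22) to the conditional laws of $v_s$. Their mean Fisher information is $I+2d-\mathbb E\|v_s\|^2$. For $\vartheta\in(0,1]$ we get

$$H^v\leqslant\frac\vartheta2I+\frac d2\log\frac1\vartheta+(1-\vartheta)C_0M.$$

Since $H'\leqslant-MI$, we have $H(s_0+\tau)\leqslant\overline H$ and $M\tau\overline I\leqslant H(s_0)-H(s_0+\tau)$. Together with (24), this yields

$$H(s_0+\tau)\leqslant\frac{3\vartheta}{2M\tau}\big(H(s_0)-H(s_0+\tau)\big)+\frac{3d}2\log\frac1\vartheta+3(1-\vartheta)C_0M+\frac{C_M\sqrt\epsilon}\tau.\tag{27}$$

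Assume that $C_M\sqrt\epsilon\leqslant1$. Take first $s_0=\tau\leqslant\frac1{2M}$ and $\vartheta=M\tau/6$, and multiply (27) by $2M\tau$. The function $k(\tau)=M\tau H(\tau)$ then satisfies

$$k(2\tau)\leqslant\tfrac12k(\tau)+C_1M.$$

As $k$ is bounded on $(0,1/M]$, its supremum there is at most $2C_1M$. In particular $H(1/M)\leqslant2C_1M$, whatever the initial entropy.

Take next $\tau=1/M$ and $\vartheta=1$. Then (27) reads $H(s_0+\frac1M)\leqslant\frac35H(s_0)+\frac25MC_M\sqrt\epsilon$. By iteration,

$$H(1)\leqslant2C_1M(3/5)^{M-1}+MC_M\sqrt\epsilon.$$

We choose $M$ large, and then $\epsilon$ small, so that this is at most $\frac1{32}$. □

*Proof of Proposition 1.* Let $\Lambda_1=2\cdot3^{\kappa+2}$ and $\Lambda=\alpha+Y\Lambda_1^2$. Take $M,\epsilon,\beta_0$ from Lemma 2, and set

$$\theta=\frac{T(t)}{\Lambda_1M},\qquad U(x)=\frac{F(t\sqrt\theta\,x)}\theta.$$

By Lemma 1(c), $\|x\|\leqslant\epsilon(1+U(x))$ for $t$ large. Let $y(t,z)\leqslant Y$ and $y(3t,z')\leqslant Y$. We start the forward process from $(t,z)$ and the backward process from $(3t,z')$, and rescale them as

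$$\Big(\frac{X_{(1+s)t}}{t\sqrt\theta},\frac{V_{(1+s)t}}{\sqrt\theta}\Big)\qquad\text{and}\qquad\Big(\frac{\check X_{(3-s)t}}{t\sqrt\theta},-\frac{\check V_{(3-s)t}}{\sqrt\theta}\Big),\qquad s\in[0,1].$$

Both solve (23), with respectively

$$a=\frac\alpha{1+s},\quad g=\frac{T((1+s)t)}{2(1+s)\theta}\qquad\text{and}\qquad a=-\frac\alpha{3-s},\quad g=\frac{T((3-s)t)}{2(3-s)\theta}.$$

By (8), both satisfy the assumptions of Lemma 2. Let $\mu$ now denote the probability measure proportional to $e^{-W/\theta}dz$, which is even in $v$. Then each of $Z_{2t}$ and $\check Z_{2t}$ belongs to any given set $E$ with $\mu(E)\geqslant\frac14$ with probability at least $\beta_0$.

Let $\phi$ be the density, with respect to $\mu$, of the absolutely continuous part of the law of $Z_{2t}$. Then $\mu(\phi<\beta_0)<\frac14$. Otherwise the set $\{\phi<\beta_0\}$, after removal of a null set carrying the singular part, would contradict the previous property. By (9), $\int W\,d\mu\leqslant\frac32\theta d$. Markov's inequality shows that $E=\{\phi\geqslant\beta_0,\ W\leqslant3\theta d\}$ satisfies $\mu(E)\geqslant\frac14$.

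By convexity, and since $\theta\leqslant T(3t)$,

$$\int e^{-W/\theta}dz\leqslant C\theta^{d/2}|\{F\leqslant\theta\}|\leqslant C\,\mathcal V(3t).$$

The law of $Z_{2t}$ therefore dominates $\frac{\beta_0}{C\mathcal V(3t)}$ times the Lebesgue measure on $E$. By (10), the law of $Z_{3t}$ dominates the measure with density

$$z'\longmapsto\frac{\beta_0}{C\,\mathcal V(3t)}\,\mathbb P\big(\Theta_{2t,3t}^{-1}(z')\in E\big).$$

This density is at least $\beta_0^2/(C\mathcal V(3t))$ when $y(3t,z')\leqslant Y$, which proves the proposition. □
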